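# THE PRICE OF A GROVER ROTATION IN OBJECTIVE FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover adaptive search has been costed at one objective function evaluation per Grover rotation, whereas the standard circuit uses two. We determine the true cost when the objective is a black box that adds its value into a register with $K$ states, and only calls to this box are counted. Each rule for marking values has a price $L\in[1,2]$. As the marked fraction tends to zero, the best worst-case success probability with $q$ evaluations is that available from $q/L$ rotations. For a single prescribed value, $L=\sqrt{2-2/K}$, so a function can be inverted with asymptotically $\sqrt2$ times fewer evaluations than the standard circuit uses. For a threshold, under modular or bitwise addition, $L$ is always less than 2, but the worst threshold has $2-L=K^{-\Theta(1)}$. Hence, as $N$ and $K$ grow, finding the minimum of $N$ values with probability tending to one needs at least $(\pi/2-o(1))\sqrt N$ evaluations in the worst case, twice Zalka's bound.

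**Key words.** adversary bound, function inversion, global optimisation, Grover adaptive search, quantum query complexity

**AMS subject classifications.** 68Q12, 68Q17, 90C26

## 1. Introduction.

This paper asks how many evaluations of an objective function are consumed by a Grover rotation.

Grover's algorithm [11] finds a marked point using a Boolean oracle. Boyer et al. [6] dealt with an unknown number of marked points, and Dürr and Høyer [9] obtained a minimisation method by marking the points whose values lie below a threshold. Baritompa, Bulger and Wood [2] studied such methods within the framework of Grover adaptive search. They found numerically that $1.32\sqrt{N/t}$ expected queries suffice to find one of $t$ marked points among $N$.

The passage from Boolean queries to objective function evaluations rests on Axiom 1 of [2], which charges $r+1$ evaluations for a threshold search of $r$ rotations. The standard circuit, however, computes the value, compares it with the threshold, and then uncomputes it. The last paragraph of [2] notes that this reversal costs no more than a factor of two. A factor between one and two is thus left undecided. This range is wider than the gain made since by improving the search method itself, where the constant now stands at about $1.01$ rotations [10].

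Zalka [16] proved Grover's algorithm optimal for a Boolean oracle, with $(\pi/4)\sqrt N$ queries for one marked point. Less is known for many-valued oracles. Lee, Lee and Hillery [13] examined a search for one of $K$ values using one evaluation per step, and found that its success probability peaks near $3/(K+1)$. Rosmanis [15] bounded the probability of finding a zero of a random $K$-valued function with $q$ evaluations by $(1+\sqrt2\,q)^2/(K-1)$. The standard circuit achieves only about $(1+q)^2/K$.

We settle the factor for a black-box objective. To each marking rule we attach a number $L$, its *price*, and prove the following.

1. When the marked fraction is small, $L$ evaluations per rotation are asymptotically necessary and sufficient (Corollary 5.3).
2. A single value has price $\sqrt{2-2/K}$. In particular, a permutation of $N$ points can be inverted with probability $1-o(1)$ using about $\pi\sqrt N/(2\sqrt2)$ evaluations (Theorem 3.1).
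3. Under modular or bitwise addition, the price of a threshold approaches 2 exponentially fast in a simple statistic of the threshold (Theorem 6.1).
4. Consequently Axiom 1 fails in this model, and for large registers no algorithm avoids more than a vanishing part of the doubling in the worst case (Section 7).

The price is a form of the adversary bound [1, 12], in the version for general oracles developed in [4, 5]. That bound is known to give query complexity up to a constant factor [14], and to give exactly a cost in which queries are weighted by squared amplitudes [5]. Neither fact decides a factor of two in the number of calls. Our general algorithm takes from [14] the idea of building two reflections out of a dual solution. Our lower bounds follow [8, 16] in measuring progress by an angle.

**Outline.** Section 2 fixes the model and defines the price. Section 3 gives a simple algorithm that beats the standard circuit. Section 4 proves the lower bounds, and Section 5 matches them. Section 6 estimates the price of a threshold, and Section 7 applies the estimate to global optimisation. Section 8 lists what remains open.

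## 2. Search problem and value oracle.

Let $S$ be a set of $N$ points and let $G$ be an abelian group of order $K$. The objective $f:S\to G$ is available only through the operator
$$O_f|x,w\rangle=|x,w+f(x)\rangle .$$
Each use of $O_f$ is one *evaluation*. Operations and measurements that do not depend on $f$ are free. The main examples have $G=\{0,\dots,K-1\}$, with either addition modulo $K$ or, when $K=2^m$, bitwise addition modulo 2. We call these the *modular* and *bitwise* registers.

Negating $w$ before and after $O_f$ inverts it. Swapping in the uniform superposition over $w$ switches it off. Inverse and controlled evaluations therefore cost one evaluation each. In the Fourier basis, indexed by the characters $\chi$ of $G$,
$$O_f|x,\chi\rangle=\chi(f(x))|x,\chi\rangle .$$

A *marking rule* is a pair of disjoint nonempty sets $A,B\subset G$. We consider functions $f:S\to A\cup B$, and call $x$ *marked* if $f(x)\in A$. Let $t$ be the number of marked points and $p=t/N$. Grover search of $r$ rotations succeeds with probability
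$$g_r(p)=\sin^2[(2r+1)\arcsin\sqrt p\,],$$
and we use this notation for real $r$ as well.

For $0<p<1$, let $\psi_1$ and $\psi_0$ be the uniform superpositions of the marked and unmarked points. With $\theta=\arcsin\sqrt p$, put
$$s=\cos\theta\,\psi_0+\sin\theta\,\psi_1,\qquad s^\perp=\cos\theta\,\psi_1-\sin\theta\,\psi_0 .$$
Thus $s$ is the uniform superposition on $S$. The Grover rotation $Q$ changes the sign of the marked points and then applies $2|s\rangle\langle s|-I$. It can be performed with two evaluations.

Matrix norms are operator norms. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**The price.** Let $D_\chi$ denote multiplication by $\chi$. For a complex matrix $\Gamma$ with rows indexed by $A$ and columns by $B$, define
$$\Gamma_\chi=D_\chi\Gamma-\Gamma D_\chi=\big(\Gamma_{yz}(\chi(y)-\chi(z))\big)_{y,z},\qquad \kappa(\Gamma)=\max_\chi\|\Gamma_\chi\| .$$
The *price* of the rule is
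$$L=\max_{\Gamma\ne0}\frac{2\|\Gamma\|}{\kappa(\Gamma)} .\tag{2.1}$$
The average of $D_\chi^*\Gamma_\chi$ over all $\chi$ is $\Gamma$. Hence $\|\Gamma\|\le\kappa(\Gamma)\le2\|\Gamma\|$, and $1\le L\le2$.

PROPOSITION 2.1. *If $A$ is a single value and $B$ is its complement, then $L=\sqrt{2-2/K}$.*

*Proof.* Let $A=\{y\}$, so that $\Gamma$ is a row. For $z\neq y$ we have $\sum_\chi|\chi(y)-\chi(z)|^2=2K$. The average of $\|\Gamma_\chi\|^2$ over the $K-1$ nontrivial characters is therefore $2K\|\Gamma\|^2/(K-1)$. For a constant row, every nontrivial character gives exactly this value. □

## 3. A faster search for one value.

Before the general theory, we show directly that uncomputation can be partly avoided. Suppose that the wanted value is 0, as we may by translation. Put $v_0=|0\rangle$, and $v_z=(|0\rangle-|z\rangle)/\sqrt2$ for $z\ne0$.

**Single Value Search**

1. Prepare $N^{-1/2}\sum_x|x\rangle\otimes v_{f(x)}$, by computing and uncomputing $f$.
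2. Repeat $k$ times:
   (a) Apply $|x,w\rangle\mapsto|x,f(x)-w\rangle$.
   (b) Apply $2\Pi-I$, where $\Pi=(I-|s\rangle\langle s|)\otimes|0\rangle\langle0|$.
3. Measure $x$.

THEOREM 3.1. *Suppose that a fraction $p\in(0,1)$ of the points have value 0. Single Value Search uses $k+2$ evaluations and finds such a point with probability*
$$\sin^2\big(2k\arcsin\sqrt{p/2}\,\big)+O(\sqrt p).$$

*Proof.* Let $u_\pm$ be the normalised sum of $|x\rangle\otimes(|0\rangle\pm|f(x)\rangle)$ over the unmarked points. Consider the span of the orthonormal vectors $\psi_1\otimes|0\rangle$, $u_+$ and $u_-$. On this space Step 2(a) acts as $I-2|u_-\rangle\langle u_-|$, and $\Pi$ acts as the projector onto
$$s^\perp\otimes|0\rangle=\cos\theta\,\psi_1\otimes|0\rangle-\frac{\sin\theta}{\sqrt2}(u_++u_-)=\cos\varphi\,u'-\sin\varphi\,u_- .$$
Here $\sin\varphi=\sqrt{p/2}$, and $u'$ is a unit vector orthogonal to $u_-$ and within $O(\sqrt p)$ of $\psi_1\otimes|0\rangle$. The two reflections together rotate $u_-$ towards $u'$ through the angle $2\varphi$. The initial state is within $O(\sqrt p)$ of $u_-$, and the result follows. □

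For small $p$, success is nearly certain after about $\pi/(2\sqrt{2p})$ evaluations. The standard circuit needs about $\pi/(2\sqrt p)$.

## 4. Lower bounds.

Fix a marking rule and put $c=2/L$. Choose $\Gamma$ with $\|\Gamma\|=1$ and $\kappa(\Gamma)=c$. Choose unit vectors $a\in\mathbb C^A$ and $b\in\mathbb C^B$ with $\Gamma b=a$ and $\Gamma^*a=b$. We extend $\Gamma$ by zeros to an operator on $\mathbb C^{A\cup B}$.

As usual, measurements may be deferred, so an algorithm alternates fixed unitaries with evaluations and finally measures its $x$ register. We hold $f$ in a further register $(\mathbb C^{A\cup B})^{\otimes S}$. An evaluation is then the operator $O$ which, on the component $|x,\chi\rangle$, applies $D_\chi$ to coordinate $x$ of this register. Starting that register in a superposition is equivalent to choosing $f$ at random. Let $P$ be the projector onto the states in which the $x$ register holds a marked point.

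**Independent values.** Let $\mathcal D_\theta$ be the distribution under which the values of $f$ are independent, each equal to $y\in A$ with probability $|a_y|^2\sin^2\theta$ and to $z\in B$ with probability $|b_z|^2\cos^2\theta$.

THEOREM 4.1. *Let an algorithm make $q$ evaluations of a function drawn from $\mathcal D_\theta$.*

(i) *If $0\le(cq+1)\theta\le\pi/2$, it outputs a marked point with probability at most*
$$\sin^2((cq+1)\theta)=g_{q/L}(\sin^2\theta).$$

(ii) *The probability of any event determined by its measurements extends to an even entire function $F$ of $\theta$. For real $\theta$ and $-1\le\tau\le1$,*
$$|F(\theta+i\tau)|\le\exp\big(2cq|\tau|+O(q\tau^2)\big).$$

*Proof.* Put $\ell=\Gamma-\Gamma^*$. This operator is skew-Hermitian of norm one, and $e^{\theta\ell}b=\cos\theta\,b+\sin\theta\,a$. The commutator $[D_\chi,\ell]$ consists of two off-diagonal blocks, of norms $\|\Gamma_\chi\|$ and $\|\Gamma_{\bar\chi}\|$. Its norm is therefore at most $c$.

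Let $\mathcal L$ be the sum of the copies of $\ell$ acting on the $N$ coordinates. Then $e^{\theta\mathcal L}b^{\otimes S}$ represents $\mathcal D_\theta$. Set $O(\theta)=e^{-\theta\mathcal L}Oe^{\theta\mathcal L}$. On the component $|x,\chi\rangle$ this applies $e^{-\theta\ell}D_\chi e^{\theta\ell}$ to coordinate $x$. It is unitary for real $\theta$, and
$$\|O'(\theta)\|\le c,\qquad \|O(\theta+i\tau)^{\pm1}\|\le1+c|\tau|+O(\tau^2).\tag{4.1}$$
Since $\mathcal L$ commutes with the fixed unitaries, the final state is $e^{\theta\mathcal L}\mathcal A(\theta)\phi_0$. Here $\mathcal A(\theta)$ is the algorithm with $O(\theta)$ in place of $O$, and $\phi_0$ is the initial state for $\theta=0$.

For (i), let $E(\theta)$ apply $e^{\theta\ell}$ to the coordinate named by the $x$ register. Unitaries on the other coordinates do not affect success, so the success probability is $\|PE(\theta)\mathcal A(\theta)\phi_0\|^2$. The unit vector $E(\theta)\mathcal A(\theta)\phi_0$ lies in the kernel of $P$ at $\theta=0$. By (4.1) it moves with speed at most $cq+1$. Its angle from that kernel is thus at most $(cq+1)\theta$.

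For (ii), the projector $\Pi$ of the event commutes with $\mathcal L$. Hence
$$F(\theta)=\langle\phi_0,\mathcal A(\theta)^{-1}\Pi\,\mathcal A(\theta)\phi_0\rangle .$$
This is entire, and (4.1) bounds each of its $2q$ variable factors. It is even because $\mathcal D_\theta=\mathcal D_{-\theta}$. □

Part (ii) plays the role of the degree bound in the polynomial method [3], with the degree effectively divided by $L$.

REMARK 1. Take the constant row of Proposition 2.1 and $\sin^2\theta=1/K$. Then $\mathcal D_\theta$ is the uniform distribution on all functions $S\to G$. Together, Theorems 3.1 and 4.1 show that the best probability of finding a zero of a uniformly random function is
$$\sin^2\min\{q\sqrt{2/K},\,\pi/2\}+o(1)$$
as $K\to\infty$ and $N/K\to\infty$. In particular the coefficient $\sqrt2$ in Rosmanis's bound [15] cannot be lowered.

**A fixed number of marked points.** Independent values do not cover the case of a unique optimum, which needs a separate argument.

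THEOREM 4.2. *Let $1\le t\le N$ and $p=t/N$. For every algorithm making $q$ evaluations, there is a function $f:S\to A\cup B$ with exactly $t$ marked points on which its success probability is at most*
$$\sin^2\min\{2q\sqrt p/L,\ \pi/2\}+O(p^{1/4}).\tag{4.2}$$

*Proof.* First let $t=1$ and $\sin\theta=N^{-1/2}$. Write $\Gamma_{(x)}$ for $\Gamma$ acting on coordinate $x$. Start the function register in $N^{-1/2}\sum_x\Gamma_{(x)}b^{\otimes S}$. It remains in the span of the functions with one marked point. On this span define
$$T=N^{-1/2}\sum_x\Gamma_{(x)}^* .$$
For the current joint state $\phi$, put $W=\|T\phi\|$ and $\sin\sigma=\|P\phi\|$, with $0\le\sigma\le\pi/2$. Initially $W=1$, and the fixed unitaries do not change $W$.

Fix the content of the $x$ register. Then $P$ retains one of the $N$ mutually orthogonal positions of the marked point, and $I-P$ retains the other $N-1$. By the Cauchy–Schwarz inequality, $\|TP\|\le\sin\theta$ and $\|T(I-P)\|\le\cos\theta$. Therefore
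$$W\le\cos(\sigma-\theta).\tag{4.3}$$
On the component $|x,\chi\rangle$, the operator $TO-OT$ applies $N^{-1/2}[\Gamma^*,D_\chi]$ to coordinate $x$. This vanishes unless $x$ is marked. One evaluation therefore reduces $W$ by at most $c\,\theta\sin\sigma$.

Put $\eta=\sqrt\theta$, $\Delta=c\,\theta(1+\eta)$ and $\tau_j=\eta+j\Delta$, and suppose that $\tau_q+\theta\le\pi/2$. We claim that $W\ge\cos\tau_j$ after $j\le q$ evaluations. This holds for $j=0$. If it holds for some $j<q$, then (4.3) gives $\sigma\le\tau_j+\theta$. As $(\sin x)/x$ is decreasing on $(0,\pi/2]$,
$$\sin\sigma\le(1+\theta/\tau_j)\sin\tau_j\le(1+\eta)\sin\tau_j .$$
After the next evaluation, $W\ge\cos\tau_j-\Delta\sin\tau_j\ge\cos\tau_{j+1}$, as claimed.

By (4.3) the final state has
$$\sigma\le\tau_q+\theta=(1+\eta)(cq\theta+\eta).$$
This inequality is trivial if $\tau_q+\theta>\pi/2$. It gives (4.2) on average, and hence for some $f$.

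For general $t$, put $N'=\lfloor N/t\rfloor$. Given a function on $N'$ points with one marked point, repeat each point $t$ times and pad the domain with points of a fixed value in $B$. One evaluation of the original function simulates one of the new function. Now apply the case just proved, noting that $\arcsin(N'^{-1/2})=\sqrt p\,(1+O(p))$. □

## 5. Attaining the price.

Single Value Search uses eigenvectors of the evaluation step, with eigenvalue $+1$ for the marked value and $-1$ for the others. Its speed is set by their overlap $1/\sqrt2$. We now show that overlap $1/L$ is available for every rule.

Let $R_y|w\rangle=|y-w\rangle$, and let $V_y=R_y\otimes\mathrm{diag}(1,-1)$ on $\mathbb C^G\otimes\mathbb C^2$. This is a Hermitian involution. We extend it by the identity to any auxiliary space. The operator $V=\sum_x|x\rangle\langle x|\otimes V_{f(x)}$ costs one evaluation.

LEMMA 5.1. *For some $d$ there are unit vectors $v_w\in\mathbb C^G\otimes\mathbb C^2\otimes\mathbb C^d$, for $w\in A\cup B$, such that for all $y\in A$ and $z\in B$,*
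$$V_yv_y=v_y,\qquad V_zv_z=-v_z,\qquad\langle v_y,v_z\rangle=1/L .$$

*Proof.* Let $P_y^\pm=(I\pm V_y)/2$. For any $\Gamma$, let $\Gamma^\#$ be the block matrix $(\Gamma_{yz}P_y^+P_z^-)$. Since $R_y$ is negation followed by a shift, the Fourier transform shows that the block matrix $(\Gamma_{yz}(V_y-V_z))$ has norm $\kappa(\Gamma)$. Also
$$V_y-V_z=2(P_y^+P_z^--P_y^-P_z^+).$$
The block matrices arising from the two terms have orthogonal ranges, as do their adjoints. They are exchanged by flipping the qubit. Hence $\kappa(\Gamma)=2\|\Gamma^\#\|$.

Consider all pairs $\big((\langle v_y,v_z\rangle)_{y,z},(m_w)_w\big)$, where $d$ is arbitrary, the vectors satisfy the two eigenvalue conditions, and $m_w\ge\|v_w\|^2$. Taking direct sums shows that these pairs form a convex cone. The inner products and norms depend only on the positive semidefinite matrix obtained from $\bigoplus_wv_w$ by tracing out $\mathbb C^d$. So $d$ may be bounded, and the cone is closed.

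Suppose that the cone omits the pair with all inner products $1/L$ and all $m_w=1$. By separation there are a complex matrix $\Lambda$ and weights $\lambda_w\ge0$ such that
$$2\,\mathrm{Re}\sum_{y,z}\Lambda_{yz}\langle v_y,v_z\rangle\le\sum_w\lambda_w\|v_w\|^2\quad\text{for all admissible vectors,}$$
while
$$\frac2L\,\mathrm{Re}\sum_{y,z}\Lambda_{yz}>\sum_w\lambda_w .$$
Increase the weights slightly so that all are positive, and put $\Gamma_{yz}=\Lambda_{yz}/\sqrt{\lambda_y\lambda_z}$. The first inequality gives $\|\Gamma^\#\|\le1$, so $\kappa(\Gamma)\le2$. On the other hand,
$$\mathrm{Re}\sum_{y,z}\Lambda_{yz}\le\|\Gamma\|\Big(\sum_{y\in A}\lambda_y\sum_{z\in B}\lambda_z\Big)^{1/2}\le\tfrac12\|\Gamma\|\sum_w\lambda_w ,$$
so the second gives $\|\Gamma\|>L$. This contradicts (2.1).

We thus have suitable vectors of norm at most one. Bring them to norm one by adding eigenvectors in two new auxiliary directions, one used for $A$ and the other for $B$. □

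Let $\Pi_A$ project onto the span of the $v_y$ with $y\in A$. By the lemma, $\Pi_Av_z$ is the same nonzero vector for every $z\in B$. Write it as $\beta e$, with $\|e\|=1$ and $0<\beta\le1$. Then $\langle v_z,e\rangle=\beta$ for $z\in B$, and $\langle v_y,e\rangle=\alpha$ for $y\in A$, where $\alpha\beta=1/L$. Define
$$\Pi=I\otimes\Pi_A-|s\otimes e\rangle\langle s\otimes e|,\qquad U=(2\Pi-I)V,\qquad J|x\rangle=|x\rangle\otimes v_{f(x)} .$$
Here $\Pi$ is a projector independent of $f$, so $U$ costs one evaluation. The isometry $J$ costs two.

The operator $U$ need not preserve a plane, as the step of Section 3 did. We suppress the leakage by occasional measurements, in the manner of the quantum Zeno effect.

**Search at Price $L$, with budget $q\ge1$**

1. Set $k=\lceil\sqrt q\,\rceil$ and prepare $s$.
2. Repeat $\lfloor q/(k+6)\rfloor$ times:
   (a) Apply $J$, and then $U^k$.
   (b) Reverse the circuit for $J$, and test that the work register is blank.
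   (c) Apply $Q$ controlled on a qubit in the state $(|0\rangle+|1\rangle)/\sqrt2$, and test that the qubit is still in that state.
   (d) If either test fails, stop and output any point.
3. Measure $x$.

Each round costs $k+6$ evaluations. The algorithm does not need to know $p$.

THEOREM 5.2. *Let $f:S\to A\cup B$ have marked fraction $p\in(0,1)$. Consider the distribution that is uniform on the marked points with probability $g_{q/L}(p)$, and uniform on the unmarked points otherwise. The output of the algorithm is within total variation distance $O(\sqrt{qp}+q^{3/2}p)$ of this distribution.*

*Proof.* Let $\mathcal F$ be the span of $\psi_0$ and all the marked points, with projector $\Pi_{\mathcal F}$. Put $\Omega=|\psi_1\rangle\langle\psi_0|-|\psi_0\rangle\langle\psi_1|$.

If $\xi$ is supported on the marked points, then $J\xi$ is fixed by both $V$ and $I\otimes\Pi_A$. Hence
$$(U-I)J\xi=-2\alpha\sin\theta\,\langle\psi_1,\xi\rangle\,s\otimes e .$$
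Also $VJ\psi_0=-J\psi_0$ and $\Pi J\psi_0=\beta(\psi_0-\cos\theta\,s)\otimes e$. Hence
$$(U-I)J\psi_0=2\beta\sin\theta\,s^\perp\otimes e .$$
Now $J^*(\psi_1\otimes e)=\alpha\psi_1$ and $J^*(\psi_0\otimes e)=\beta\psi_0$. On $\mathcal F$ we therefore have
$$\|(U-I)J\|\le2\theta,\qquad J^*(U-I)J=(2\theta/L)\,\Omega+O(\theta^2).\tag{5.1}$$

For unit vectors $\xi,\xi'\in\mathcal F$,
$$\langle J\xi',U^kJ\xi\rangle=\langle\xi',\xi\rangle+\sum_{j=0}^{k-1}\langle U^{-j}J\xi',(U-I)J\xi\rangle .$$
By (5.1), $\|U^{-j}J\xi'-J\xi'\|\le2j\theta$. So on $\mathcal F$,
$$\Pi_{\mathcal F}J^*U^kJ=I+(2k\theta/L)\,\Omega+O(k^2\theta^2)=e^{(2k\theta/L)\Omega}+O(k^2\theta^2).$$

Passing the test in Step 2(c) applies $(I+Q)/2$. The operator $Q$ equals $e^{2\theta\Omega}$ on $\mathcal F$ and $-I$ on $\mathcal F^\perp$. Thus $(I+Q)/2$ annihilates $\mathcal F^\perp$ and equals $e^{\theta\Omega}+O(\theta^2)$ on $\mathcal F$. A round with both tests passed is therefore a contraction of $\mathcal F$ within $O(k^2\theta^2)$ of $e^{(2k/L+1)\theta\Omega}$.

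There are $O(\sqrt q)$ rounds, containing $q-O(\sqrt q)$ applications of $U$ in all. The unnormalised state in which every test is passed is thus within $O(\sqrt q\,\theta+q^{3/2}\theta^2)$ of the unit vector $e^{(2q\theta/L)\Omega}s$. Measuring that vector gives the stated distribution. □

COROLLARY 5.3. *For any marking rule, consider the functions $f:S\to A\cup B$ with a given marked fraction $p>0$. The best worst-case probability of finding a marked point with at most $q$ evaluations is*
$$\sin^2\min\{2q\sqrt p/L,\ \pi/2\}+O(p^{1/4}).$$

*Proof.* Combine Theorem 4.2 with Theorem 5.2, using the budget $\min\{q,\lceil\pi L/(4\sqrt p)\rceil\}$. If $q=0$ or $p=1$, output a random point. □

## 6. The price of a threshold.

Grover adaptive search uses the rules $A=\{y<Y\}$ and $B=\{y\ge Y\}$, for integers $0<Y<K$. Define the *depth* $n$ of the threshold $Y$ as follows.

- For the modular register, $n=\lfloor\log_2\min\{Y,K-Y\}\rfloor$.
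- For the bitwise register, write out the $m$ binary digits of $Y$, most significant first, and append a 0. Then $n$ is the number of runs of equal digits in this string.

THEOREM 6.1. *There are absolute constants $C,\delta>0$ such that, for either register, the price of a threshold of depth $n$ satisfies*
$$9^{-n-1}\le2-L\le Ce^{-\delta n}.$$

The greatest depth is $\log_2K+O(1)$. It occurs at $Y=\lfloor K/2\rfloor$ in the modular case, and at a threshold with alternating digits in the bitwise case. The worst threshold therefore has $2-L=K^{-\Theta(1)}$. We prove the theorem after two lemmas.

**Why the price is nearly two.** The idea is to place values on both sides of $Y$ at many different scales. A character oscillates on the coarse scales and is nearly constant on the fine ones, regardless of side.

Write $[\,\cdot\,]$ for the indicator of a condition. A *ladder* is a list of disjoint nonempty sets $\Sigma_1,\dots,\Sigma_n$, contained alternately in $A$ and $B$ (starting with either), with the following property. For each character $\chi$ there is $j\in\{0,\dots,n\}$ such that the means $h_i$ of $\chi(y)/\chi(Y)$ over $y\in\Sigma_i$ satisfy
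$$|h_i-[i>j]|\le4\cdot2^{-|i-j|}.\tag{6.1}$$

LEMMA 6.2. *There are absolute constants $C,\delta>0$ such that a rule with a ladder of length $n$ has $L\ge2-Ce^{-\delta n}$.*

*Proof.* We may assume $n\ge2$. The proof has three steps.

*Reduction to an $n\times n$ matrix.* Let $Z$ be the isometry whose $i$th column is the normalised indicator of $\Sigma_i$. Let $M$ be a real symmetric $n\times n$ matrix with $M_{ik}=0$ whenever $i-k$ is even. Then $ZMZ^*=\Gamma+\Gamma^*$ for an $A\times B$ matrix $\Gamma$ with $\|\Gamma\|=\|M\|$.

Fix $\chi$ and its index $j$. Put $D=D_\chi/\chi(Y)$ and $Z_\pm=(Z\pm DZ)/\sqrt2$. Then $\|\Gamma_\chi\|=\|\Gamma-D\Gamma D^*\|$ is at most the norm of
$$ZMZ^*-DZMZ^*D^*=Z_+MZ_-^*+Z_-MZ_+^* .$$
Columns of $Z_\pm$ with different indices have disjoint supports. The Gram matrix of the two $i$th columns has diagonal entries $1\pm\mathrm{Re}\,h_i$ and off-diagonal entries of modulus $|\mathrm{Im}\,h_i|$. By (6.1) it is dominated by $\mathrm{diag}(w_i^+,w_i^-)$, where
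$$w_i^+=1+[i>j]+\varepsilon_i,\qquad w_i^-=[i\le j]+\varepsilon_i,\qquad\varepsilon_i=6\cdot2^{-|i-j|}.$$
Regard $w^\pm$ as diagonal matrices. The matrix $\big(Z_+(w^+)^{-1/2}\ \ Z_-(w^-)^{-1/2}\big)$ is then a contraction, so
$$\|\Gamma_\chi\|\le\|(w^+)^{1/2}M(w^-)^{1/2}\|.\tag{6.2}$$

*Choice of $M$.* Let $\rho=e^{-\delta}$, with $\delta$ small. For positive integers $i<k$ with $k-i$ odd, put $F_{ik}=F_{ki}=\rho^{2k-i}$, and let all other entries be zero. Define
$$\pi_i=\sum_{k\ge1}F_{ik},\qquad P_{ik}=F_{ik}/\pi_i,\qquad M=\big(F_{ik}/\sqrt{\pi_i\pi_k}\big)_{i,k\le n}.$$
In this proof $P$ denotes this transition matrix of a reversible Markov chain. For odd $k-i$,
$$P_{ik}=\begin{cases}\rho^{2(k-i)}/\zeta_i,&k>i,\\ \rho^{i-k}/\zeta_i,&k<i,\end{cases}$$
where $\zeta_i=\pi_i\rho^{-i}$ lies between $(1+O(\delta))/(4\delta)$ and $(3+O(\delta))/(4\delta)$.

We need four estimates, uniform in $i$ and $j$. For $i\le j$, put
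$$e_i=\sum_{k>j}P_{ik}=\frac{(1+O(\delta))\rho^{2(j-i)}}{4\delta\zeta_i}.$$
Then
$$\sum_kP_{ik}\varepsilon_k=O(\delta)e_i,\qquad\sum_{k>j}P_{ik}\rho^{k-j}=\big(\tfrac23+O(\delta)\big)e_i\qquad(i\le j).\tag{6.3}$$
The first follows because $P_{ik}\le\rho^{2(k-i)}/\zeta_i$ for all $k$, and $\sum_k\rho^{2(k-j)}\varepsilon_k=O(1)$. The second is a ratio of geometric series. Similarly,
$$\sum_kP_{ik}\varepsilon_k=O(\delta)\rho^{i-j},\qquad\sum_{k\le j}P_{ik}\le\big(\tfrac23+O(\delta)\big)\rho^{i-j}\qquad(i>j).\tag{6.4}$$
The first follows from $P_{ik}\le\rho^{i-k}/\zeta_i$. For the second, add the missing terms $\rho^{i-k}$, with $k\le0$ and $i-k$ odd, to both the numerator and the denominator $\zeta_i$. This can only increase the ratio. The numerator becomes $(1+O(\delta))\rho^{i-j}/(2\delta)$, and the denominator becomes $(3+O(\delta))/(4\delta)$.

*The two norms.* Let $X_k=1+[k>j]$ and $X'=Pw^-X$, with the formulas for $w^\pm$ extended to all positive indices. We have $w_k^-X_k\le[k\le j]+2\varepsilon_k$. For small $\delta$, (6.3) and (6.4) give
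$$X_i'\le1-e_i+O(\delta)e_i\le1\quad(i\le j),\qquad X_i'\le\big(\tfrac23+O(\delta)\big)\rho^{i-j}\le1\quad(i>j).$$
Hence
$$w_i^+X_i'\le[i\le j]+[i>j]\big(\tfrac43+O(\delta)\big)\rho^{i-j}+\varepsilon_i .$$
Applying $P$ once more,
$$(Pw^+X')_k\le\begin{cases}1-e_k+\big(\tfrac89+O(\delta)\big)e_k,&k\le j,\\[2pt] \tfrac43+O(\delta),&k>j.\end{cases}$$
Fix an absolute $\delta$ so small that the right side is at most $X_k$. Then $Pw^+Pw^-X\le X$.

All entries are nonnegative, so this inequality survives when every factor is restricted to indices at most $n$. The restricted product therefore has spectral radius at most one. It is similar to $Mw^+Mw^-$, whose spectral radius is the square of the right side of (6.2). Thus $\kappa(\Gamma)\le1$.

Finally, the test vector $(\sqrt{\pi_i})_{i\le n}$ gives
$$\|\Gamma\|=\|M\|\ge\frac{\sum_{i,k\le n}F_{ik}}{\sum_{i\le n}\pi_i}\ge1-\frac{\sum_{k>n}\pi_k}{\pi_1}=1-O(\rho^n).$$
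The lemma now follows from (2.1). □

**Why the price is less than two.** In the other direction we average over the characters that are trivial on a subgroup.

LEMMA 6.3. *Let $\|\Gamma\|=1$, and let $a,b$ be unit vectors with $\Gamma b=a$ and $\Gamma^*a=b$. Let $H'$ be a coset of a subgroup $H$, and suppose that no other coset of $H$ meets both $A$ and $B$. Let $\alpha$ be the larger and $\beta$ the smaller of the squared norms of $a$ and $b$ restricted to $H'$. Then*
$$\kappa(\Gamma)\ge\sqrt{1+\alpha-\beta}-\sqrt{\alpha\beta}.$$

*Proof.* Translate so that $H'=H$. Exchanging $A$ and $B$ if necessary, suppose that $\alpha$ belongs to $a$. Let $D=D_\chi$, with $\chi$ uniform among the characters trivial on $H$. The mean of $D$ is the projector onto $\mathbb C^H$.

Put $\xi=a+D^*a$ and $\xi'=b-D^*b$. Their squared norms have means $2(1+\alpha)$ and $2(1-\beta)$. Moreover
$$\langle\xi,(\Gamma-D^*\Gamma D)\xi'\rangle=\langle a+D^*a,\Gamma(b-D^*b)\rangle+\langle a+Da,\Gamma(b-Db)\rangle .$$
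Each term on the right has mean $1+\alpha-\beta-\mathbb E\langle Da,\Gamma Db\rangle$. The last expectation retains only the entries $\Gamma_{yz}$ with $y$ and $z$ in the same coset, which must be $H$. Its modulus is thus at most $\sqrt{\alpha\beta}$. The Cauchy–Schwarz inequality gives
$$\kappa(\Gamma)\sqrt{(1+\alpha)(1-\beta)}\ge1+\alpha-\beta-\sqrt{\alpha\beta}.$$
Now use $(1+\alpha)(1-\beta)\le1+\alpha-\beta$ and $\alpha\ge\beta$. □

*Proof of Theorem 6.1.* Take an optimal $\Gamma$ of norm one, and write $\kappa(\Gamma)=1+\varepsilon$ with $0\le\varepsilon\le1$. Then $2-L=2\varepsilon/(1+\varepsilon)\ge\varepsilon$. For each register it suffices to find a ladder of length $n$ and to show that $\varepsilon\ge9^{-n-1}$. We use $\sqrt{1+x}\ge1+2x/5$ for $0\le x\le1$.

*The modular register.* Put $l_i=2^{n-i}$ and
$$\Sigma_i=\{Y+(-1)^id:\ l_i\le d<2l_i\}.$$
Write $\chi(y)=e^{\mathrm i\omega y}$ with $|\omega|\le\pi$, and let $j$ be the number of indices $i$ with $l_i|\omega|\ge1$. For $i\le j$, summing a geometric series gives $|h_i|\le\pi/(l_i|\omega|)\le\pi2^{i-j}$. For $i>j$, we have $|h_i-1|\le2l_i|\omega|\le4\cdot2^{j-i}$. So these sets form a ladder.

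The smaller of $A$ and $B$ has fewer than $2^{n+1}$ elements. The corresponding singular vector therefore has an entry of squared modulus at least $2^{-n-1}$. Lemma 6.3 with $H=\{0\}$ gives $\varepsilon\ge\frac25\,2^{-n-1}\ge9^{-n-1}$.

*The bitwise register.* For $d\le m$, let *layer* $d$ consist of the values that first differ from $Y$ in digit $d$. Let layer $m+1$ be $\{Y\}$. Layer $d$ lies in $A$ if digit $d$ of the extended string is 1, and in $B$ otherwise.

A nontrivial character is the parity of a set of digits. If the last of these is digit $d_0$, then the mean of $\chi(y)/\chi(Y)$ on layer $d$ is $0$, $-1$ or $1$ according as $d<d_0$, $d=d_0$ or $d>d_0$. Choosing one layer from each run therefore gives a ladder. The index $j$ is the number of chosen layers with $d\le d_0$, and is 0 for the trivial character.

Let $H_i$ be the union of all layers from the start of the $i$th run onwards, and let $H_{n+1}$ be empty. For $i\le n$ the set $H_i$ is a coset, and every other coset of its subgroup lies within one layer. Let $\alpha_i\ge\beta_i$ be the quantities of Lemma 6.3 for $H_i$, with $\alpha_{n+1}=0$. Then
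$$\varepsilon\ge\tfrac25(\alpha_i-\beta_i)-\sqrt{\alpha_i\beta_i}\ge\tfrac25(\alpha_i-\beta_i)-\tfrac15\alpha_i-\tfrac54\beta_i ,$$
so $\alpha_i\le5\varepsilon+9\beta_i$. The set $H_i\setminus H_{i+1}$ lies wholly in $A$ or wholly in $B$, so $\beta_i\le\alpha_{i+1}$. Since $H_1=G$, we obtain $1=\alpha_1\le5\varepsilon(9^n-1)/8$. Thus $\varepsilon\ge9^{-n}$. □

REMARK 2. For the bitwise register a cruder choice gives explicit numbers. Use the first $2k$ sets of the ladder, where $k=\lfloor n/2\rfloor$, and let $M$ equal $1/k$ wherever its indices have opposite parity. Then $\|M\|=1$. The $h_i$ are real, so (6.2) holds with $w_i^\pm=1\pm h_i$ (by continuity where a weight vanishes).

The averages $\bar h$ and $\bar h'$ of $h_i$ over the two parities differ by at most $2/k$. The right side of (6.2) equals $\sqrt{(1+\bar h)(1-\bar h')}$ for one of the two orderings, and so is at most $1+1/k$. Hence
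$$L\ge\frac{2k}{k+1}.$$
For 64-bit values and $Y=0101\cdots01$, this gives $L>1.93$.

## 7. Consequences for global optimisation.

We return to the costs reported in [2], now measured in evaluations of the value oracle.

**The axiom.** Axiom 1 of [2] posits a procedure that lands below the threshold with probability $g_r(p)$, at a cost of $r+1$ evaluations.

THEOREM 7.1. *Fix a marking rule of price $L$, and integers $q,r\ge0$. Suppose that on arbitrarily large domains there is a procedure using $q$ evaluations which, for every $f:S\to A\cup B$, outputs a marked point with probability $g_r(p)$. Then $q\ge Lr$.*

*Proof.* Fix $\theta>0$ so small that $(2r+1)\theta$ and $(2q/L+1)\theta$ are at most $\pi/2$. Under $\mathcal D_\theta$, the marked fraction tends in probability to $\sin^2\theta$ as $N\to\infty$. The success probability thus tends to $\sin^2((2r+1)\theta)$. By Theorem 4.1(i), $2r+1\le2q/L+1$. □

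For the threshold of Remark 2, the axiom already fails at $r=2$. By Theorem 6.1, there is a threshold on values of $O(\log(r+1))$ bits for which all $2r$ evaluations of the standard circuit are needed.

**Minimisation.** The marked points of a threshold rule are the best points of the domain, so Theorem 4.2 applies to every minimisation algorithm.

THEOREM 7.2. *Use the modular or the bitwise register, and let $K\to\infty$ and $t/N\to0$. Suppose that an algorithm makes at most $q$ evaluations. Suppose also that, whenever $t$ points are strictly better than all the others, it finds one of them with probability at least $\gamma$. Then*
$$q\ge\big(\arcsin\sqrt\gamma-o(1)\big)\sqrt{N/t}.$$
*This holds even if the algorithm is given a threshold separating the $t$ points from the rest, and in that case it is sharp.*

*Proof.* Choose a threshold of greatest depth, so that $L\to2$ by Theorem 6.1, and apply Theorem 4.2. When a separating threshold is given, the standard circuit attains the bound. □

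Taking $t=1$ and $\gamma\to1$ gives the bound $(\pi/2-o(1))\sqrt N$ for finding the minimum.

**An unknown number of improving points.** Finally we consider the constant $1.32$ in Observation 1 of [2]. We use the classical Fejér extremal inequality (see [7, Section 1.1], after rescaling). If $\Phi$ is entire of exponential type at most 2, and is nonnegative and integrable on $\mathbb R$, then
$$\int_{-\infty}^{\infty}\Phi(x)\,dx\ge\pi\,\Phi(0).\tag{7.1}$$

THEOREM 7.3. *Fix a marking rule of price $L$. Suppose that for arbitrarily large $N$ there is an algorithm that halts only with a marked point as output, and so never halts if there is none. Suppose that on every $f:S\to A\cup B$ with $t\ge1$ marked points, it halts after at most $C_0\sqrt{N/t}$ evaluations in expectation. Then $C_0\ge\pi L/4$.*

*Proof.* Put $c=2/L$. Let $F_q(\theta)$ be the probability under $\mathcal D_\theta$ that the algorithm does not halt within $q$ evaluations. Then $F_q(0)=1$.

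Fix $\varepsilon>0$. We claim that there is a positive integer $R$ such that, for all the domain sizes $N$ in question and all $q\ge R^2$,
$$\int_{1/(Rq)}^{R/q}F_q(\theta)\,d\theta\ge\frac{\pi/2-\varepsilon}{cq}.\tag{7.2}$$
Otherwise, take counterexamples with $R\to\infty$. By Theorem 4.1(ii) and Montel's theorem, a subsequence of the functions $F_q(z/(cq))$ converges locally uniformly to an even entire function $\Phi$ with $|\Phi(z)|\le e^{2|\mathrm{Im}\,z|}$. This function is nonnegative on $\mathbb R$ and has $\Phi(0)=1$. Fatou's lemma gives $\int_0^\infty\Phi\le\pi/2-\varepsilon$, contradicting (7.1).

Sum (7.2) over $R^2\le q\le q_1$. With implied constants now independent of $q_1$ and $N$,
$$\frac{\pi/2-\varepsilon}{c}\ln q_1-O(1)\le\int_{1/(Rq_1)}^{1/R}\ \sum_{q=0}^{q_1}F_q(\theta)\,d\theta .$$
The integrand is at most the expectation of $\min\{q_1+1,\,C_0\sqrt{N/t}\}$ under $\mathcal D_\theta$. As $N\to\infty$, this expectation tends to a limit of at most $C_0/\sin\theta$. By bounded convergence, the left side is at most $C_0\ln q_1+O(1)$. Let $q_1\to\infty$ and then $\varepsilon\to0$. □

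For the threshold of Remark 2 this gives $C_0>1.5$. So no algorithm achieves $1.32\sqrt{N/t}$ for all $t$ when the unit is an evaluation of the value oracle.

## 8. Conclusion.

For a black-box objective and a small marked fraction, a Grover rotation costs $L$ evaluations, with $L$ given by (2.1). Searching for a known value costs at most $\sqrt2$ evaluations per rotation, so the standard circuit is not optimal for that task. Searching below a threshold can cost arbitrarily close to two. The doubling allowed for at the end of [2] is thus unavoidable in the worst case.

These results count calls to the value oracle only. If a forward run of the code, a comparison and a reverse run are together defined to be one evaluation, then the accounting of [2] stands. We have also made no claim about the number of gates in the general algorithm of Section 5.

Three constants remain undetermined here. The first is the exponent in Theorem 6.1. The second is the best constant in Theorem 7.3, which we do not claim to be sharp. The third is the exact cost of minimisation when no separating threshold is supplied, for which Theorem 7.2 gives only a lower bound.
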